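# Approximate Memory Costs an Iterated Logarithm in Diagonal State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite bank of exponential traces cannot store a delayed real input exactly. It can approximate one by moving its eigenvalues toward zero, at the price of an increasingly sensitive readout. We ask what approximate memory costs when the sensitivity is held fixed and the traces may instead be stacked, gated, and rectified. We determine this cost up to an additive constant. At every fixed lag and every sufficiently large fixed sensitivity, the least number of scalar traces that recalls the input with uniform error $\varepsilon$ is $\log^*(1/\varepsilon)+O(1)$, where $\log^*$ is the iterated logarithm. The construction uses three fixed decay rates below any prescribed spectral cap, and its noise gain does not depend on $\varepsilon$. A chain of linear traces predicts the future of a residual signal, and a Lipschitz form of deterministic coin tossing uses this prediction to schedule a bounded number of rectified traces as registers. The matching lower bound allows input-dependent decay rates, piecewise linear activations, and arbitrary Lipschitz maps between layers. With strictly monotone activations, nearly $\log\log(1/\varepsilon)$ traces are necessary. Exact recall remains impossible even without a sensitivity bound.

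## 1 Introduction

A recurrent sequence model has no direct access to its past inputs and must decode them from its current state. The simplest test of this ability is the delay $y_t=x_{t-L}$. Delays also underlie general approximation results, since every fading-memory operator is close to a function of finitely many of them (Boyd and Chua, 1985).

Many recent architectures use diagonal recurrences, in which each state coordinate sees only its own previous value (Li et al., 2018; Gu and Dao, 2024). The basic example is a bank of exponential traces,

$$s_t^{(i)}=\lambda_i s_{t-1}^{(i)}+x_t,\qquad y_t=\Phi(s_t). \tag{1}$$

Diagonal linear recurrences with nonlinear readouts are universal (Grigoryeva and Ortega, 2018), although they contain no delay line. Maruyama (2026) makes the underlying tradeoff explicit. No fixed bank of the form (1) recovers a delay exactly. The bank with eigenvalues $0,\delta,\dots,L\delta$ recovers $x_{t-L}$ with error of order $\delta$, and any readout that does so has Lipschitz constant at least of order $\delta^{-L}$. Within this family, accuracy $\varepsilon$ therefore costs sensitivity $\varepsilon^{-L}$.

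These results suggest a different question. If the sensitivity must stay bounded, how many traces does accuracy $\varepsilon$ require? In particular, does nonlinearity inside the recurrence, which universality does not need, reduce this number?

This paper shows that one nonlinearity makes approximate memory almost free. It is a threshold on the retained part of a trace:

$$s_t=(\lambda s_{t-1}-\theta_t)_++c_t, \tag{2}$$

where $\theta_t$ and $c_t$ are computed from the current values of lower layers. Let $N_{K,L}(\varepsilon)$ be the least number of traces with which a stacked diagonal network of sensitivity at most $K$ recalls lag $L$ to accuracy $\varepsilon$. For fixed $L$ and fixed sufficiently large $K$, we prove

$$N_{K,L}(\varepsilon)=\log^*(1/\varepsilon)+O(1). \tag{3}$$

Thus, up to a bounded shift, each additional trace exponentiates the attainable accuracy.

The iterated logarithm is the cost of symmetry breaking. A trace of the form (2) forgets its past when $\theta_t$ is large and retains it when $\theta_t=0$. Two such traces that alternate between these modes give an exact delay. However, a contracting time-invariant network has no clock, so it must derive the alternation from its input. This resembles the problem of coloring a path in a distributed network, whose complexity is an iterated logarithm (Cole and Vishkin, 1986; Linial, 1992). We show that the resemblance holds in both directions, with one trace playing the role of one round of communication.

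Our contributions are the following.

- We construct networks with $\log^*(1/\varepsilon)+O(L)$ traces whose decay rates, sensitivity, and end-to-end noise gain do not depend on $\varepsilon$.
- We prove a matching lower bound for stacked, gated diagonal networks with piecewise linear activations.
- We show that the threshold matters: with identity or leaky ReLU activations, nearly $\log\log(1/\varepsilon)$ traces are necessary, even with gating.
- We extend the impossibility of exact recall from linear banks to all of these networks, with continuous maps between layers and arbitrary readouts.

Section 2 defines the model and Section 3 states the results. Section 4 develops the construction, Section 5 develops the lower bounds and discusses earlier work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Inputs are sequences $x\in[-1,1]^{\mathbb Z}$. All norms and Lipschitz constants refer to the maximum norm, and logarithms have base two unless indicated. We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$, and set

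$$\operatorname{tow}(0)=1,\qquad \operatorname{tow}(k+1)=2^{\operatorname{tow}(k)},\qquad \log^*z=\min\{k\ge0:\operatorname{tow}(k)\ge z\}. \tag{4}$$

**Stacked diagonal recurrences.** We count one scalar trace per layer. The features passed between layers may have any finite dimension, but they are not carried from one time step to the next.

**Definition 1 (Trace network).** *A trace network with $n\ge1$ traces sets $p_t^{(0)}=x_t$ and computes, for $i=1,\dots,n$,*

$$
\begin{aligned}
a_t^{(i)}&=\lambda_i(p_t^{(i-1)})\,s_{t-1}^{(i)}+b_i(p_t^{(i-1)}),\\
s_t^{(i)}&=\phi_i(a_t^{(i)})+c_i(p_t^{(i-1)}),\\
p_t^{(i)}&=\Psi_i(p_t^{(i-1)},s_t^{(i)}).
\end{aligned}\tag{5}
$$

*The traces $s_t^{(i)}$ and the output $y_t=p_t^{(n)}$ are scalars. The maps $\lambda_i,b_i,c_i,\Psi_i$ are continuous, with $\sup|\lambda_i|<1$. Each activation $\phi_i$ is 1-Lipschitz and piecewise linear with finitely many pieces, and $\phi_i(0)=0$.*

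Each update is a contraction in its own trace. Layer by layer, (5) therefore has a unique bounded solution, which is causal and time-equivariant. Letting $\Psi_i$ append the trace to the features gives parallel banks such as (1), and more generally stacks of diagonal layers of any width. No trace reads a previous input or the previous value of another trace, since that would supply a delay directly.

**Definition 2 (Sensitivity).** *Let $K\ge2$. A trace network has sensitivity at most $K$ if, for every $i$:*

- *the maps $\lambda_i,b_i,c_i,\Psi_i$ are $K$-Lipschitz and have norm at most $K$ at the origin;*
- *$|\lambda_i|\le1-1/K$;*
- *the nonzero slopes of $\phi_i$ have modulus at least $1/K$, and its breakpoints are at least $1/K$ apart.*

The identity and ReLU satisfy the last condition for every $K$.

**Recall error.** The recall error at lag $L\ge1$ is

$$\sup_{x\in[-1,1]^{\mathbb Z}}\ \sup_{t\in\mathbb Z}|y_t-x_{t-L}|. \tag{6}$$

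We write $N_{K,L}(\varepsilon)$ for the least number of traces in a network of sensitivity at most $K$ for which (6) is at most $\varepsilon$. As in Maruyama (2026), the description length of the pointwise maps is not counted.

The only external result we use is the Borsuk–Ulam theorem (see Matoušek, 2003): *a continuous map from the boundary of a $k$-dimensional cube to $\mathbb R^d$, with $d\le k-1$, takes equal values at two points that are opposite with respect to the center.*

## 3 Memory cost results

**The number of traces.** Our main result determines the cost of recalling a fixed lag up to an additive constant.

**Theorem 1 (Iterated-logarithm law).** *There are absolute constants $K_0$ and $C$ such that, for all $K\ge K_0$, $L\ge1$, and $0<\varepsilon<1$,*

$$\max\bigl\{L,\ \log^*\!\bigl(\log_K(1/\varepsilon)\bigr)-8\bigr\}\ \le\ N_{K,L}(\varepsilon)\ \le\ \log^*(1/\varepsilon)+CL. \tag{7}$$

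*In particular, (3) holds for fixed $K$ and $L$. For fixed $K$, we have $N_{K,L}(\varepsilon)=\Theta(L+\log^*(1/\varepsilon))$ uniformly in $L$ and $\varepsilon$.*

The law is insensitive to the budget $K$. For example, (7) still gives (3) if $K$ grows like $2^{\sqrt{\log(1/\varepsilon)}}$.

Definition 2 constrains each layer separately, so it allows noise amplification to accumulate with depth. Our construction also satisfies an end-to-end bound.

**Theorem 2 (Well-conditioned recall with a fixed spectrum).** *For every $\rho\in(0,1/2]$ there is a constant $C_\rho$ with the following property. For all $L\ge1$ and $0<\varepsilon<1$, some trace network with at most $\log^*(1/\varepsilon)+C_\rho L$ traces and sensitivity at most $C_\rho$ has recall error at most $\varepsilon$ at lag $L$. Moreover:*

1. *Every $\lambda_i$ is a constant in $\{\rho/(8+\rho),\,\rho/2,\,\rho\}$.*
2. *The network has $2400L$ ReLU traces, and all other activations are the identity.*
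3. *All traces stay in $[-4,4]$. If every trace value passed to a map $\Psi_i$ is perturbed by at most $\sigma$ at every time, the output changes by at most $C_\rho^L\sigma$.*

The lower bound is an error floor that holds for every choice of parameters.

**Theorem 3 (Error floor).** *A trace network with $n$ traces and sensitivity at most $K$ has recall error greater than*

$$K^{-\operatorname{tow}(n+8)} \tag{8}$$

*at every lag $L\ge1$.*

**Separation from invertible activations.** The floor is much higher when the activations cannot discard information.

**Theorem 4 (Error floor without thresholds).** *If, in addition, every $\phi_i$ is strictly monotone, then the recall error at every lag $L\ge1$ is greater than*

$$K^{-(2n+4)^{n+6}}. \tag{9}$$

For fixed $K$, such networks need at least $(1-o(1))\log\log(1/\varepsilon)/\log\log\log(1/\varepsilon)$ traces. This class includes stacks of selective real diagonal linear recurrences with Lipschitz gates, even gates that vanish, and arbitrary Lipschitz maps between layers. A rectifier inside the recurrence therefore achieves a rate that rectifiers between layers cannot.

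**Separation from exact delays.** The next result extends Theorem 4 of Maruyama (2026) from linear banks to trace networks. It requires no sensitivity bound.

**Theorem 5 (No exact recall).** *For every trace network and every $L\ge1$, there is no function $\Phi$, continuous or not, such that*

$$\Phi(x_t,s_t^{(1)},\dots,s_t^{(n)})=x_{t-L}\qquad\text{for all }x\in[-1,1]^{\mathbb Z},\ t\in\mathbb Z. \tag{10}$$

## 4 Lookahead and self-timed registers

This section gives the three components of Theorem 2. Fix $\rho\in(0,1/2]$ and an integer $k\ge3$, and put $\delta=\rho/(8+\rho)$ and $\omega=\rho/4$.

The first component is a chain of $k$ linear traces, a form of the gamma memory of de Vries and Principe (1992). Starting from $g_t^{(0)}=x_t$, define for $1\le j\le k$

$$s_t^{(j)}=\delta s_{t-1}^{(j)}+(1-\delta)g_t^{(j-1)},\qquad g_t^{(j)}=\frac{s_t^{(j)}-(1-\delta)g_t^{(j-1)}}{\delta}=s_{t-1}^{(j)}. \tag{11}$$

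Let $v_t=g_t^{(k)}$, which lies in $[-1,1]$. With any sequence $v\in[-1,1]^{\mathbb Z}$ we associate an envelope and a window,

$$e_t=\rho e_{t-1}+|v_{t+1}-v_t|,\qquad W_t=\bigl((v_{t+j+1},e_{t+j})\bigr)_{0\le j<k}\in\mathbb R^{2k}. \tag{12}$$

Here $e$ is the bounded solution, so $0\le e_t\le4$ and $e_t\ge\rho e_{t-1}$. Although $W_t$ involves future values of $v$, the chain makes it available at time $t$.

**Lemma 1 (Lookahead and backward step).** *The window $W_t$ is the value at $(g_t^{(0)},\dots,g_t^{(k)},e_t)$ of a 5-Lipschitz map on $\mathbb R^{k+2}$ that vanishes at the origin. Furthermore, set*

$$Q_t=(\omega^jg_t^{(j)})_{0\le j\le k},\qquad \mu_t=\omega^k(v_t-v_{t+1}). \tag{13}$$

*There is a linear map $\Lambda$ of norm at most $16/\rho$ such that $Q_{t-1}=\Lambda(Q_t,\mu_{t-1})$.*

The zeroth coordinate of $Q_{t-1}$ is $x_{t-1}$, so it remains to delay the residual $\mu$. Ignoring the residual gives error $O(\omega^k)$, and hence a linear construction with $O(\log(1/\varepsilon))$ traces. We instead store it, using the lookahead to choose a register.

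The second component makes this choice. Since it must be Lipschitz, its control signals cannot have unit amplitude when the input varies only slightly. We give them the amplitude of the envelope.

**Lemma 2 (Lipschitz coin tossing).** *Let $0<\eta\le1$ satisfy*

$$2+\log(1/\eta)+k\log(1/\rho)<\operatorname{tow}(k-1), \tag{14}$$

*and put $\gamma=2^{-9}(\rho/2)^k$. There are $\gamma^{-1}$-Lipschitz functions $G_\chi:\mathbb R^{2k}\to[0,\infty)$, $\chi\in[1200]$, vanishing at the origin, such that for every $v\in[-1,1]^{\mathbb Z}$ and every $t$:*

1. *$G_\chi(W_t)\le e_t$ for all $\chi$;*
2. *$G_\chi(W_t)\,G_\chi(W_{t+1})=0$ for all $\chi$;*
3. *if $e_t\ge\eta$, then $G_\chi(W_t)=e_t$ for some $\chi$.*

The third component is a bank of rectified traces. Control signals of the size of the envelope suffice to erase them.

**Lemma 3 (Self-timed registers).** *Let $\kappa>0$, and let $u$ be any signal with $|u_t|\le\kappa e_t$ for all $t$. Put $u_t^\pm=(\pm u_t)_+$ and $\theta_t^\chi=\kappa(e_t-G_\chi(W_t))$, and define*

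$$s_t^{\chi,\pm}=\Bigl(\frac\rho2s_{t-1}^{\chi,\pm}-\theta_t^\chi\Bigr)_++u_t^\pm,\qquad \widehat u_t^{\,\pm}=\frac2\rho\max_\chi\bigl(s_t^{\chi,\pm}-u_t^\pm\bigr). \tag{15}$$

*Then $0\le s_t^{\chi,\pm}\le2\sup|u|$, and $\widehat u_t=\widehat u_t^{\,+}-\widehat u_t^{\,-}$ satisfies*

$$|\widehat u_t|\le|u_{t-1}|,\qquad |\widehat u_t-u_{t-1}|\le\kappa\eta/\rho. \tag{16}$$

We apply this lemma with $\kappa=\omega^k$. This factor outweighs the Lipschitz constant $\gamma^{-1}$, which is why the sensitivity does not grow with $k$.

## 5 Activity patterns and lower bounds

The lower bounds run the network backward. If the network recalls its previous input, and no trace switches from retaining its past to discarding it, then the current state determines the previous one. After enough steps of this kind, too many inputs are determined by too few real numbers. We show that the network cannot avoid such steps at all scales.

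For a network with $n$ traces and sensitivity at most $K$, put

$$B=K^{10n},\qquad H=B^{2n(n+2)},\qquad q=2n+4,\qquad r_h=H^{-2q^h}\quad(h\ge0). \tag{17}$$

A *run from rest* is the solution for an input that vanishes at all times $t\le0$. We write $\Delta$ for the difference of a quantity between two runs.

**Margins and nested patterns.** Let $Z_i$ be the union of the breakpoints and the closed flat pieces of $\phi_i$. The margin of trace $i$ at time $t$ is

$$m_t^{(i)}=\min\bigl\{|\lambda_i(p_t^{(i-1)})|,\ \operatorname{dist}(a_t^{(i)},Z_i)\bigr\}, \tag{18}$$

where the distance to the empty set is infinite. A positive margin makes the update locally invertible in the previous value of the trace.

Fix $M=\operatorname{tow}(n+3)$. An *index set* is a nonempty set $S\subset[M]$ with $|S|\le n+2$. Given $z\in[-1,1]^M$, start from rest and feed the numbers $z_j$, $j\in S$, in decreasing order of $j$. Let $m_{i,S}(z)$ be the margin of trace $i$ at time $|S|$.

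A *pattern* assigns a set $A(S)\subset[n]$ to each index set. It is *nested* if

$$A(S)\subset A(S\cup\{j\})\qquad\text{whenever }\max S<j\le M\text{ and }|S|\le n+1. \tag{19}$$

Nesting expresses that a sufficiently small older input cannot destroy a positive margin.

**Lemma 4 (Scale selection).** *There are an integer $0\le h<2^{n2^M}$, a cube $\mathcal C\subset[-1,1]^M$ of radius $r=r_h$, and a nested pattern $A$ such that, throughout $\mathcal C$,*

$$m_{i,S}\ge r\quad\text{if }i\in A(S),\qquad m_{i,S}\le r^{q-1}\quad\text{if }i\notin A(S). \tag{20}$$

**A run with increasing activity.** The tower enters through the following combinatorial statement. Write $S_t$ for the set of the $t$ largest elements of $S$. These index the first $t$ inputs of the associated run.

**Lemma 5 (Increasing activity).** *For every nested pattern $A$ there is an index set $S$, of size $k$ say, such that*

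$$A(S_1)\subset A(S_2)\subset\dots\subset A(S_k),\qquad |A(S_k)|\le k-2. \tag{21}$$

**Reversal.** Such a run limits the accuracy of recall.

**Lemma 6 (Approximate reversal).** *Let $L\le n$, $k\le n+2$, $0<r\le H^{-2}$, and $\tau>0$. Let $A_1\subset\dots\subset A_k\subset[n]$ satisfy $|A_k|\le k-2$. Consider the runs from rest whose inputs $(x_1,\dots,x_k)$ lie in a given cube of radius $R$ in $[-1,1]^k$. Suppose that any two of these runs satisfy, for $1\le t\le k$,*

$$|\lambda_i(p_t^{(i-1)})|\ge r\quad\text{and}\quad|\Delta a_t^{(i)}|\le K|\Delta\phi_i(a_t^{(i)})|\qquad(i\in A_t), \tag{22}$$

$$|\Delta s_t^{(i)}|\le B\|\Delta p_t^{(i-1)}\|+2\tau\qquad(i\notin A_t). \tag{23}$$

*If the recall error at lag $L$ is at most $\tau$, then $2R\le r^{-2n-2}\tau$.*

**Relation to earlier work.** The closest results are Theorems 4 and 6 of Maruyama (2026), which exclude exact recall for linear banks and give the sensitivity–accuracy tradeoff for the equally spaced bank. Ran-Milo et al. (2024) show that real diagonal linear models need exponentially large dimension or parameters for long delays. François et al. (2025) bound the mean-square error of linear recurrences when the lag exceeds the state dimension. Bao et al. (2025) show that depth reduces parameter norms in linear models. These results concern linear dynamics, and Theorem 4 shows that real diagonal linear dynamics cannot attain (3). Cascades of scalar nonlinear neurons have been studied as recognizers of formal languages (Knorozova and Ronca, 2023).

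Several ideas in our proofs come from elsewhere. Lemma 2 adapts the deterministic coin tossing of Cole and Vishkin (1986) to real signals, and makes it stable under perturbations at every amplitude. Lemma 5 adapts the iterated power-set argument for shift graphs (Erdős and Hajnal, 1968; Linial, 1992). The restarts in Lemma 4 follow the scheme of a finite-injury argument (Friedberg, 1957). The use of Borsuk–Ulam against continuous encodings is standard in the theory of nonlinear widths (DeVore et al., 1989), and alternating registers are familiar from sample-and-hold circuits.

## 6 Conclusion

At bounded sensitivity, a stacked diagonal network needs $\log^*(1/\varepsilon)+O(1)$ traces to recall a fixed lag to accuracy $\varepsilon$, and this number suffices. Neither a vanishing spectrum nor a growing noise gain is required. Once traces can be erased by a threshold, the remaining cost is that of deciding when to erase them.

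The result is asymptotic. The additive constant in the construction is large, and the pointwise maps become more complex as $\varepsilon$ decreases, although their Lipschitz constants stay bounded. We have not determined the optimal coefficient of $L$ in (7). We also do not know whether the lower bound extends from the updates (5) to all Lipschitz scalar contractions.

## References

Zeyu Bao, Penghao Yu, Haotian Jiang, and Qianxiao Li. The effect of depth on the expressivity of deep linear state-space models. arXiv:2506.19296, 2025.

Stephen Boyd and Leon O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32(11):1150–1161, 1985.

Richard Cole and Uzi Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70(1):32–53, 1986.

Bert de Vries and Jose C. Principe. The gamma model: A new neural model for temporal processing. *Neural Networks*, 5(4):565–576, 1992.

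Ronald A. DeVore, Ralph Howard, and Charles Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

Paul Erdős and András Hajnal. On chromatic number of infinite graphs. In *Theory of Graphs (Proc. Colloq., Tihany, 1966)*, pages 83–98, 1968.

Alexandre François, Antonio Orvieto, and Francis Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.

Richard M. Friedberg. Two recursively enumerable sets of incomparable degrees of unsolvability. *Proceedings of the National Academy of Sciences*, 43(2):236–238, 1957.

Lyudmila Grigoryeva and Juan-Pablo Ortega. Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems. *Journal of Machine Learning Research*, 19(24):1–40, 2018.

Albert Gu and Tri Dao. Mamba: Linear-time sequence modeling with selective state spaces. In *First Conference on Language Modeling*, 2024.

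Nadezda Alexandrovna Knorozova and Alessandro Ronca. On the expressivity of recurrent neural cascades. arXiv:2312.09048, 2023.

Shuai Li, Wanqing Li, Chris Cook, Ce Zhu, and Yanbo Gao. Independently recurrent neural network (IndRNN): Building a longer and deeper RNN. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2018.

Nathan Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21(1):193–201, 1992.

Yoshihiro Maruyama. Approximate memory suffices for universal approximation with state space models. In *Advances in Neural Information Processing Systems*, 2026.

Jiří Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

Yuval Ran-Milo, Eden Lumbroso, Edo Cohen-Karlik, Raja Giryes, Amir Globerson, and Nadav Cohen. Provable benefits of complex parameterizations for structured state space models. In *Advances in Neural Information Processing Systems*, 2024.

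## A Proofs

We first prove the lemmas of Section 4 and Theorem 2, then the lemmas of Section 5 and the remaining theorems.

**Proof of Lemma 1.** By (11),

$$g_{t+1}^{(j)}=\delta g_t^{(j)}+(1-\delta)g_t^{(j-1)}\qquad(1\le j\le k). \tag{24}$$

Hence, for $0\le j\le k$, the value $v_{t+j}$ is a fixed convex combination of $g_t^{(k-j)},\dots,g_t^{(k)}$. For $0\le j<k$,

$$e_{t+j}=\rho^je_t+\sum_{i=1}^j\rho^{j-i}|v_{t+i+1}-v_{t+i}|.$$

These formulas define the required map, whose Lipschitz constant is at most $1+2/(1-\rho)\le5$.

For the backward step, $Q_{t-1}^{(k)}=Q_t^{(k)}+\mu_{t-1}$. Since $\delta/(1-\delta)=\omega/2$, equation (24) gives

$$Q_{t-1}^{(j-1)}=\Bigl(\frac1\omega+\frac12\Bigr)Q_t^{(j)}-\frac12Q_{t-1}^{(j)}\qquad(1\le j\le k).$$

This downward recursion defines $\Lambda$. By induction, each coordinate of $\Lambda$ has norm at most $2/\omega+1\le16/\rho$. □

**Proof of Lemma 2.** We color the possible windows so that approximate shifts receive different colors, and then place a cone over each window.

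*Steep sequences.* For a real sequence $\alpha$ of length $m\ge2$, define a sequence of length $m-1$ by

$$(\partial\alpha)_j=\log\max\{2,|\alpha_{j+1}-\alpha_j|\}.$$

The map $\partial$ is 2-Lipschitz. For $\nu\ge2$, call a sequence $\alpha$ of length $m$ *$\nu$-steep* if, at each level $0\le\ell\le m-2$, the increments of $\partial^\ell\alpha$ are all at least $\nu$ or all at most $-\nu$. A sequence of length one is always steep. We use three facts.

(a) Steepness is preserved by decreasing $\nu$ and by passing to a block of consecutive terms.

(b) Deleting both endpoints of a 2-steep sequence of length $m\ge3$ leaves an 8-steep sequence. Indeed, at a level $\ell\le m-4$, the logarithms of the moduli of the increments are the terms of $\partial^{\ell+1}\alpha$. These are at least 1 and are monotone with steps at least 2. Every increment except possibly the first and last therefore has modulus at least 8.

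(c) The largest and smallest terms of a 2-steep sequence of length $m\ge2$ differ by at least $\operatorname{tow}(m-1)$. This is clear for $m=2$. For $m>2$, the positive sequence $\partial\alpha$ is 2-steep, so by induction it has a term at least $\operatorname{tow}(m-2)$. The corresponding increment of $\alpha$ has modulus at least $\operatorname{tow}(m-1)$.

*The coloring.* Start with $I_k=\{0,\dots,k-1\}$ and delete left and right endpoints alternately, obtaining intervals $I_1\subset\dots\subset I_k$ with $|I_m|=m$. Let $\mathcal W$ be the set of windows $W=((w_j,f_j))_{0\le j<k}$ that arise from (12) for some $v$ and $t$ and have $f_0\ge\eta$. Put $\alpha_j^W=\log f_j$. Since $\eta\rho^k\le f_j\le4$, condition (14) and fact (c) show that $\alpha^W$ is not 2-steep.

Let $m_\nu$ be the largest $m$ for which $\alpha^W|_{I_m}$ is $\nu$-steep. Then $1\le m_\nu<k$, and (a) and (b) give

$$m_6\le m_5\le m_4\le m_3\le m_6+2.$$

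Choose $\nu\in\{4,5,6\}$ with $m_\nu=m_{\nu-1}$, and call this common value $m$. Thus

$$\alpha^W|_{I_m}\text{ is }\nu\text{-steep},\qquad \alpha^W|_{I_{m+1}}\text{ is not }(\nu-1)\text{-steep}. \tag{25}$$

If $m=1$, write $I_1=\{j\}$ and $h=\lfloor2\log f_j\rfloor$, and give $W$ the color

$$\bigl(\nu,\ h\bmod16,\ \lfloor2^{2-h/2}w_j\rfloor\bmod7\bigr). \tag{26}$$

If $m\ge2$, write $\partial^{m-2}(\alpha^W|_{I_m})=(z,z+d)$ and $h=\lfloor\log|d|\rfloor\ge2$, and give $W$ the color

$$\bigl(\nu,\ m\bmod3,\ \operatorname{sign}d,\ h\bmod8,\ \lfloor2^{1-h}z\rfloor\bmod6\bigr). \tag{27}$$

There are $336+864=1200$ colors.

*The functions.* For $V\in\mathbb R^{2k}$, set

$$G_\chi(V)=\sup\bigl\{(f_0(W)-\|V-W\|/\gamma)_+:\ W\in\mathcal W\text{ has color }\chi\bigr\},$$

with value zero if the color is unused. This function is $\gamma^{-1}$-Lipschitz. Since $f_0(W)\le f_0(V)+\|V-W\|$ and $\gamma\le1$, we have $G_\chi(V)\le(f_0(V))_+$. This proves property 1 and $G_\chi(0)=0$. Taking $W=W_t$ proves property 3.

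*Approximate shifts.* Suppose that property 2 fails. Then there are $W,W'\in\mathcal W$ of the same color with

$$\|W_t-W\|<\gamma f_0(W),\qquad \|W_{t+1}-W'\|<\gamma f_0(W').$$

Primes will denote the data of $W'$. The first inequality gives $0<f_0(W)\le2e_t$, and the second gives $f_0(W')\le2e_{t+1}$. Put $\zeta=2\gamma\rho^{-k}=2^{-k-8}$. Because $e_{t+j}\ge\rho^je_t$,

$$\|W_t-W\|\le\zeta e_{t+j},\qquad \|W_{t+1}-W'\|\le\zeta e_{t+j+1}\qquad(0\le j<k). \tag{28}$$

Let $\alpha_j=\log e_{t+j}$ for $0\le j\le k$. By (28), $|\alpha_j^W-\alpha_j|\le2\zeta$ and $|\alpha_j^{W'}-\alpha_{j+1}|\le2\zeta$. After at most $k-1$ applications of $\partial$, corresponding terms still differ by at most $2^{-8}$. Passing between corresponding blocks of these sequences therefore loses less than $1/2$ in the steepness parameter.

In particular, $\alpha$ is $(\nu-\frac12)$-steep on $I_m$ and on $I_{m'}+1$. If $m\ge3$, then $I_{m-2}+1\subset I_m$, so $\alpha^{W'}|_{I_{m-2}}$ is $(\nu-1)$-steep. Hence $m'\ge m-2$, which also holds trivially when $m\le2$. The inclusion $I_{m'-2}\subset I_{m'}+1$ gives $m\ge m'-2$ in the same way. Equality of the colors now forces $m=m'$.

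Let $U=I_m\cup(I_m+1)$. We claim that $\alpha|_U$ is $(\nu-\frac12)$-steep. Since $U$ is either $I_{m+1}$ or $I_{m+1}+1$, this contradicts (25) for $W$ or for $W'$.

*The case $m=1$.* Suppose that $h=h'$, and put $u=2^{h/2}$. Then $f_j,f_j'\in[u,\sqrt2u)$, so (28) places $e_{t+j}$ and $e_{t+j+1}$ in $[0.99u,1.42u]$. Consequently,

$$|v_{t+j+2}-v_{t+j+1}|=e_{t+j+1}-\rho e_{t+j}\in[0.28u,1.42u].$$

Using (28) again gives $1<4|w_j'-w_j|/u<6$. The two integer parts in (26) then differ by between 1 and 6, contradicting equality of the colors. Thus $h\ne h'$, and so $|h-h'|\ge16$. It follows that $|\alpha_{j+1}-\alpha_j|>7$, which proves the claim.

*The case $m\ge2$.* Both $z+d$ and $z'$ lie within $2^{-8}$ of the middle term of $\partial^{m-2}(\alpha|_U)$, so $|z'-z-d|\le2^{-7}$. If $h=h'$, then $2\le2^{1-h}|d|<4$ gives $1<2^{1-h}|z'-z|<5$. This contradicts equality of the last entries in (27). Hence $|h-h'|\ge8$, and $\log|d|$ and $\log|d'|$ differ by more than 7. The two terms of $\partial^{m-1}(\alpha|_U)$ therefore differ by more than 6, which is the required condition at level $m-1$.

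At every lower level, each increment belongs to one of the steep blocks $I_m$ and $I_m+1$, so only the signs need checking. At level $m-2$ they agree because $\operatorname{sign}d=\operatorname{sign}d'$. At the levels below it they agree because the two blocks share an increment. This proves the claim and the lemma. □

**Proof of Lemma 3.** Fix a color and a sign, and omit them from $s$. From $0\le s_t\le(\rho/2)s_{t-1}+u_t^\pm$ and $e_{t-j}\le\rho^{-j}e_t$, we obtain

$$0\le s_t\le\sum_{j\ge0}(\rho/2)^ju_{t-j}^\pm\le2\min\{\kappa e_t,\ \sup|u|\}.$$

In particular, $(\rho/2)s_{t-1}\le\rho\kappa e_{t-1}\le\kappa e_t$. Thus $G_\chi(W_t)=0$ implies $s_t=u_t^\pm$.

If instead $G_\chi(W_t)>0$, then $G_\chi(W_{t-1})=0$ by Lemma 2. Hence $s_{t-1}=u_{t-1}^\pm$ and

$$s_t-u_t^\pm=\Bigl(\frac\rho2u_{t-1}^\pm-\theta_t^\chi\Bigr)_+.$$

Together, the two cases give $0\le\widehat u_t^{\,\pm}\le u_{t-1}^\pm$, so $\widehat u_t$ lies between $0$ and $u_{t-1}$. If $e_t\ge\eta$, some color has $G_\chi(W_t)=e_t>0$ and $\theta_t^\chi=0$, and then $\widehat u_t=u_{t-1}$. If $e_t<\eta$, the error is at most $|u_{t-1}|\le\kappa e_t/\rho<\kappa\eta/\rho$. □

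**Proof of Theorem 2.** Put $\Gamma=16/\rho$, $\eta=\varepsilon\Gamma^{-L-1}$, and $k=\log^*(1/\varepsilon)+L+k_\rho$, where $k_\rho\ge2$ is an integer. The left side of (14) is at most $\operatorname{tow}(k-2)+3k\log\Gamma$. Thus (14) holds once $k_\rho$ is large enough in terms of $\rho$.

*The network.* The first $k$ layers implement (11), each appending $g_t^{(j)}$ to the features. Layer $k+1$ computes the envelope, whose input is

$$|v_{t+1}-v_t|=(1-\delta)|g_t^{(k-1)}-g_t^{(k)}|.$$

Its map $\Psi_{k+1}$ outputs only $Q_t$, $\mu_t$, and the thresholds $\theta_t^\chi=\omega^k(e_t-G_\chi(W_t))$. By Lemmas 1 and 2, each threshold is a function of the arguments of $\Psi_{k+1}$ with Lipschitz constant at most

$$\omega^k(1+5/\gamma)\le2^{12-k}. \tag{29}$$

Next come $L$ blocks of 2400 layers. Set $Q^{[0]}=Q$ and $\mu^{[0]}=\mu$. Block $\ell$ applies (15) to $u=\mu^{[\ell-1]}$ with $\kappa=\omega^k\rho^{1-\ell}$, each layer appending its trace to the features. The last map of the block outputs

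$$\mu_t^{[\ell]}=\widehat u_t,\qquad Q_t^{[\ell]}=\Lambda(Q_t^{[\ell-1]},\mu_t^{[\ell]}),$$

together with the thresholds multiplied by $1/\rho$. In block $L$ it outputs only the zeroth coordinate of $Q_t^{[L]}$.

There are $k+1+2400L$ traces. The decay rates and activations are as stated. All maps $b_i,c_i,\Psi_i$ vanish at the origin and have Lipschitz constants bounded in terms of $\rho$ alone.

*Accuracy.* We have $|\mu_t|\le\omega^ke_t$. Inductively, Lemma 3 applies in each block and gives

$$|\mu_t^{[\ell]}|\le|\mu_{t-1}^{[\ell-1]}|\le\omega^k\rho^{-\ell}e_t,\qquad |\mu_t^{[\ell]}-\mu_{t-1}^{[\ell-1]}|\le\rho^{-\ell}\eta.$$

Summing the errors yields $|\mu_t^{[\ell]}-\mu_{t-\ell}|\le2\rho^{-\ell}\eta\le\Gamma^\ell\eta$. Lemma 1 and induction then give $\|Q_t^{[\ell]}-Q_{t-\ell}\|\le\Gamma^{\ell+1}\eta$. At $\ell=L$ this proves $|y_t-x_{t-L}|\le\varepsilon$.

*Range and noise.* The chain traces lie in $[-1,1]$ and the envelope lies in $[0,4]$. The registers lie in $[0,4]$ by Lemma 3, since $\sup|\mu^{[\ell]}|\le\sup|\mu|\le2$.

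Now perturb the trace arguments of all $\Psi_i$ by at most $\sigma$. The perturbed feature $g_t^{(j)}$ is within $\sigma/\delta$ of the perturbed trace $s_{t-1}^{(j)}$, which is an average of past values of the perturbed $g^{(j-1)}$. The error in $g^{(j)}$ is therefore at most $j\sigma/\delta$. The error in the envelope, as passed to $\Psi_{k+1}$, is at most $5k\sigma/\delta$. The weights in (13) and the bound (29) show that every output of $\Psi_{k+1}$ has error at most $2^{14}\sigma/\delta$, independently of $k$.

Each of the remaining $2400L$ layers has contraction factor at most $1/4$ and Lipschitz constants depending only on $\rho$. It therefore multiplies the larger of $\sigma$ and the uniform feature error by at most a constant depending on $\rho$. Enlarging $C_\rho$ gives the bound $C_\rho^L\sigma$. □

**Basic estimates for the lower bounds.** Suppose that the sensitivity is at most $K$. If $\|p_t^{(i-1)}\|\le P$ for all $t$, where $P\ge1$, then $|b_i|,|c_i|\le2KP$. Hence $|s_t^{(i)}|\le4K^2P$ and $\|p_t^{(i)}\|\le K^6P$. All traces are therefore bounded by $K^{6n}$.

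On this range, $a_t^{(i)}$ and $s_t^{(i)}$ are $B$-Lipschitz in $p_t^{(i-1)}$. For any two runs,

$$|\Delta a_t^{(i)}|,\ |\Delta s_t^{(i)}|\le|\lambda_i(p_t^{(i-1)})|\,|\Delta s_{t-1}^{(i)}|+B\|\Delta p_t^{(i-1)}\|, \tag{30}$$

where $\lambda_i$ may be evaluated in either run. One layer thus enlarges differences by a factor at most $K(B+1)\le B^2$, and one time step by a factor at most $B^{2n}$. For runs from rest, all decay rates, preactivations, traces, features, and margins up to time $n+2$ are $H$-Lipschitz functions of the inputs.

**Proof of Lemma 4.** *Extending a pattern.* List the pairs $(i,S)$ in nondecreasing order of $\max S$. Order patterns lexicographically by the indicators of $i\in A(S)$. There are at most $2^{n2^M}$ patterns. Call $m_{i,S}$ an *active margin* of $A$ if $i\in A(S)$.

Let $A$ be nested, let $i\notin A(S)$, and put $j=\max S$. With the convention $A(\varnothing)=\varnothing$, define

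$$A'(T)=\begin{cases}A(S)\cup\{i\},&T\cap[j]=S,\\ A(T\cap[j]),&\text{otherwise.}\end{cases} \tag{31}$$

This pattern is nested. Indeed, let $j'>\max T$. If $j'>j$, then $A'(T\cup\{j'\})=A'(T)$. If $j'\le j$, then $T\ne S$, and

$$A'(T)=A(T)\subset A(T\cup\{j'\})\subset A'(T\cup\{j'\}).$$

On subsets of $[j]$, the only change is the addition of $i$ to $A(S)$. Hence $A'$ is lexicographically larger than $A$.

Given $z'\in[-1,1]^M$, let $z''$ be obtained by setting its coordinates after $j$ to zero. These coordinates are fed first and leave the network at rest. Thus $m_{i',T}(z'')=m_{i',T\cap[j]}(z')$ whenever $T\cap[j]\ne\varnothing$. Consequently:

$(*)$ Each active margin of $A'$ at $z''$ equals either $m_{i,S}(z')$ or an active margin of $A$ at $z'$.

*Choosing the scale.* At stage $h$ we maintain a nested pattern $A$ and a point $z$, with $\|z\|\le\sum_{h'<h}r_{h'}$, at which all active margins are at least $2Hr_h$. Start at stage zero with the empty pattern and $z=0$.

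Since $\sum_hr_h<1$, the cube of radius $r_h$ about $z$ lies in $[-1,1]^M$. All active margins are at least $r_h$ on this cube. If all other margins are at most $r_h^{q-1}$ there, then (20) holds and we stop.

Otherwise, choose $i\notin A(S)$ and a point $z'$ in the cube with $m_{i,S}(z')>r_h^{q-1}$, and pass to $A'$ and $z''$. By $(*)$, the new active margins are at least $r_h^{q-1}\ge2Hr_{h+1}$, as required at stage $h+1$. The pattern increases strictly at every stage, so the process stops at some $h<2^{n2^M}$. □

**Proof of Lemma 5.** Call an index set *uniform* if any two blocks of equally many consecutive elements of it have the same value of $A$. If $S$ is uniform, nesting gives

$$A(S_{t-1})=A(S_t\setminus\{\max S\})\subset A(S_t)\qquad(2\le t\le|S|).$$

It therefore suffices to find a uniform set with $|A(S)|\le|S|-2$. Suppose instead that every uniform set satisfies $|A(S)|\ge|S|-1$. Then none has size $n+2$.

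Define the type of a uniform set by downward recursion on its size:

$$\operatorname{tp}(S)=\Bigl(A(S),\ \bigl\{\operatorname{tp}(S\cup\{j\}):\ j>\max S,\ S\cup\{j\}\text{ uniform}\bigr\}\Bigr).$$

*Counting types.* Put $U_{n+1}=2$ and $U_k=2^{n-k+2+U_{k+1}}$ for $1\le k\le n$. We claim that, for any $D\subset[n]$ with $|D|\ge k-2$, the uniform $k$-sets with $A(S)\supset D$ have at most $U_k$ types.

There are at most $2^{n-k+2}$ choices of $A(S)$. If $k=n+1$, the second component of the type is empty, which proves the claim in this case. If $k\le n$, fix $A(S)$. It has at least $k-1$ elements and is contained in $A(S\cup\{j\})$ for every extension. By induction, the second component is a subset of a set of at most $U_{k+1}$ types determined by $A(S)$. This proves the claim.

Since $U_{k+1}\ge2^{n-k+1}\ge n-k+2$, we have $4U_k\le2^{4U_{k+1}}$. Starting from $4U_{n+1}\le\operatorname{tow}(3)$, we get $4U_1\le\operatorname{tow}(n+3)=M$. All singletons are uniform, so two of them, say $\{j_1\}$ and $\{j_2\}$ with $j_1<j_2$, have the same type.

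*Growing a uniform set.* Suppose that $j_1<\dots<j_{k+1}$ and that $P=\{j_1,\dots,j_k\}$ and $P'=\{j_2,\dots,j_{k+1}\}$ are uniform of the same type. Then $P\cup P'$ is uniform. Indeed, $A(P)=A(P')$, and for each length less than $k$ the sets $P$ and $P'$ share a block of that length.

If $k\le n$, the type of $P\cup P'$ belongs to the second component of $\operatorname{tp}(P)=\operatorname{tp}(P')$. Hence there is $j_{k+2}>j_{k+1}$ such that $P'\cup\{j_{k+2}\}$ is uniform and has the same type as $P\cup P'$. Iterating from $k=1$ to $k=n+1$ produces a uniform set of size $n+2$, a contradiction. □

**Proof of Lemma 6.** The map from the inputs to $\bigl(x_k,(s_k^{(i)})_{i\in A_k}\bigr)$ is continuous and has at most $k-1$ coordinates. By Borsuk–Ulam, it agrees at two opposite boundary points of the cube. For the corresponding runs, $\max_{1\le t\le k}|\Delta x_t|=2R$. Put

$$D_t=\max\Bigl\{\tau,\ |\Delta x_t|,\ \max_{i\in A_t}|\Delta s_t^{(i)}|\Bigr\},$$

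so that $D_k=\tau$. Using (23) for traces outside $A_t$, and $K(B+2)\le B^2$, induction on $i$ gives

$$|\Delta s_t^{(i)}|,\ \|\Delta p_t^{(i)}\|\le B^{2i}D_t\qquad(1\le i\le n). \tag{32}$$

Let $t\ge2$. For $i\in A_t$, equations (5), (22), and (32) yield

$$
\begin{aligned}
r|\Delta s_{t-1}^{(i)}|&\le|\Delta a_t^{(i)}|+B\|\Delta p_t^{(i-1)}\|\\
&\le K|\Delta s_t^{(i)}|+(K^2+B)\|\Delta p_t^{(i-1)}\|\le HD_t.
\end{aligned}
$$

Next, replace the inputs after time $t$ by zero in both runs. By (32), the outputs at time $t+L-1$ differ by at most $B^{2nL}D_t$. Each is within $\tau$ of the corresponding $x_{t-1}$. Since $L\le n$,

$$|\Delta x_{t-1}|\le(B^{2nL}+2)D_t\le HD_t.$$

Because $A_{t-1}\subset A_t$, these estimates give $D_{t-1}\le HD_t/r\le r^{-2}D_t$. Therefore $2R\le r^{-2(k-1)}\tau\le r^{-2n-2}\tau$. □

**Proof of Theorem 3.** *Lags exceeding the number of traces.* Suppose that $L>n$. By Borsuk–Ulam, two opposite boundary points of $[-1,1]^L$, fed from rest, give the same traces at time $L$. Continue both inputs by zeros, so that all later outputs agree. The inputs differ by 2 at some time $t\in[L]$, so one of the outputs at time $t+L$ has error at least 1.

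*The remaining lags.* Let $L\le n$. Take $r=r_h$, $\mathcal C$, and $A$ from Lemma 4, and take $S$ from Lemma 5. As $z$ ranges over $\mathcal C$, the inputs indexed by $S$ range over a cube of radius $R=r$. The margin of trace $i$ at time $t$ is $m_{i,S_t}(z)$. We verify the hypotheses of Lemma 6 with $A_t=A(S_t)$ and $\tau=r^{q-1}$.

If $i\in A_t$, the margin is at least $r$ throughout the cube. By connectedness, $a_t^{(i)}$ stays in one piece of $\phi_i$ with nonzero slope. This gives (22).

If $i\notin A_t$, the margin is at most $\tau$ in both runs, and their traces and preactivations differ by at most $2Hr\le2/H$. If $|\lambda_i|\le\tau$ in one of the runs, (30) gives (23). Otherwise, both preactivations are within $\tau$ of $Z_i$. Their nearest points in $Z_i$ are at distance at most $2/H+2\tau<1/K$. These points lie in the same component of $Z_i$, on which $\phi_i$ is constant. Hence $|\Delta\phi_i(a_t^{(i)})|\le2\tau$, and (23) follows again.

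If the recall error were at most $\tau$, Lemma 6 would give $2r\le r^{-2n-2}r^{2n+3}=r$. The error therefore exceeds $\tau\ge r_{h+1}$. Since $H^2=K^{40n^2(n+2)}$ and $40n^2(n+2)\le q^4$, we have

$$r_j\ge K^{-q^{j+4}}\qquad(j\ge0). \tag{33}$$

Finally, $n2^M\le2^{2^M}=\operatorname{tow}(n+5)$, so $h+1\le J:=\operatorname{tow}(n+6)$. As $q(J+4)\le J^2\le2^J$, we obtain $q^{J+4}\le2^{2^J}=\operatorname{tow}(n+8)$. Together with (33), this proves (8). □

**Proof of Theorem 1.** The upper bound is Theorem 2 with $\rho=1/2$. If a network with $n$ traces has recall error at most $\varepsilon<1$, the first part of the proof of Theorem 3 gives $n\ge L$. Theorem 3 also gives $\log_K(1/\varepsilon)<\operatorname{tow}(n+8)$. This proves (7). The remaining statements follow because $\log^*(\log_K(1/\varepsilon))=\log^*(1/\varepsilon)+O(1)$ for fixed $K$. □

**Proof of Theorem 4.** As before, we may assume that $L\le n$. Strict monotonicity and the slope condition give $|a-a'|\le K|\phi_i(a)-\phi_i(a')|$ for all $a,a'$.

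Let $\lambda_i^*$ be the decay rate of trace $i$ on the zero input. One of the $n+1$ disjoint intervals $[2r_{h+1},2r_h)$, $0\le h\le n$, contains none of the numbers $|\lambda_i^*|$. For this $h$, put

$$r=r_h,\qquad R=r^q,\qquad \tau=r^{2q-2},\qquad k=n+2,\qquad A_t=\{i:|\lambda_i^*|\ge2r\}.$$

For runs from rest with inputs in $[-R,R]^k$, each decay rate stays within $HR\le r$ of $\lambda_i^*$. Thus (22) holds. For $i\notin A_t$, we have $|\lambda_i|\le(H+2)R$ and $|\Delta s_{t-1}^{(i)}|\le2HR$. Since $H(H+2)R^2\le r^{-2}R^2=\tau$, estimate (30) gives (23).

If the recall error were at most $\tau$, Lemma 6 would give $2R\le r^{2q-2n-4}=R$. The error therefore exceeds $\tau\ge r_{h+2}\ge r_{n+2}$, and (33) proves (9). □

**Proof of Theorem 5.** Suppose that $\Phi$ exists. Continuing the input by $L-1$ zeros shows that $x_{t-1}$ is determined by $x_t$ and the traces at time $t$.

The margins $m_{i,S}$ are continuous, and neither $(*)$ nor Lemma 5 uses a sensitivity bound. Consider the nested patterns whose active margins are all positive at some point $z\in(-1,1)^M$. The empty pattern is one of them. Let $A$ be the lexicographically largest, with such a point $z$. On a small cube about $z$ inside $(-1,1)^M$, the active margins remain positive. All other margins vanish there, since otherwise (31) and $(*)$ would give a larger pattern.

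Take $S$ from Lemma 5, and put $k=|S|$ and $A_t=A(S_t)$. Shrink the cube so that, over the runs indexed by $S$, no preactivation $a_t^{(i)}$ with $t\le k$ meets two components of $Z_i$. By Borsuk–Ulam, two runs with distinct inputs $(x_1,\dots,x_k)$ agree at time $k$ in the input and in the traces belonging to $A_k$.

Suppose that they agree at a time $t\ge2$ in the input and in the traces belonging to $A_t$. We show by induction on $i$ that all traces and features agree at time $t$. Assume that the features $p_t^{(i-1)}$ agree, and let $i\notin A_t$. The margin vanishes in both runs. Either the common decay rate is zero, or both preactivations lie in one component of $Z_i$. In each case the values of $s_t^{(i)}$ agree, which completes the induction.

It follows that the values of $x_{t-1}$ agree. For $i\in A_t$, the decay rate is nonzero and both preactivations lie in one piece of $\phi_i$ with nonzero slope. Hence the values of $s_{t-1}^{(i)}$ agree as well. Since $A_{t-1}\subset A_t$, the argument can be repeated down to time 1. The two inputs then coincide, a contradiction. □
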